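# Sorting Buffers with Arbitrary Sizes: A Quasi-Polynomial (7/4+ε)-Approximation and Unique Games Hardness of 3/2−ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sorting buffer of limited capacity rearranges a sequence of colored packages so that the output has few color changes. Bar-Yehuda and Laserson allowed the packages to have sizes. They approximated the number of color changes saved, and left the minimization problem open. We study the minimization problem with arbitrary sizes written in binary. For every fixed ε > 0 we give a randomized quasi-polynomial-time algorithm with expected approximation ratio 7/4+ε. We also show that, assuming the Unique Games Conjecture, ratio 3/2−ε is NP-hard to achieve. The hard instances use exponentially large sizes. Earlier constant-factor algorithms run in time polynomial in the total size of the packages, and the best published ratio we know of is 66.

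## 1 Introduction

In the sorting buffers problem, colored packages arrive one by one at a service station, which pays for every change of color. In front of the station stands a random-access buffer, where packages can wait and be released in any order. The standard examples are cars waiting for a paint shop and requests waiting for a file server.

Bar-Yehuda and Laserson [1] observed that a run of equally colored items may be treated as one package, whose size is the length of the run. They gave a 9-approximation for maximizing the number of color changes saved, with arbitrary sizes. The cost that is actually paid is the number of color changes that remain, and they pointed out that no constant approximation was known for it. Constant approximations have since been found for unit sizes, but they leave open which constants are attainable.

### 1.1 Our Contribution

We bound the attainable constant from both sides, in the model with sizes. Let n be the length of the input, with all numbers in binary.

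**Theorem 1.** For every fixed ε > 0 there is a randomized algorithm, running in time 2^{polylog n}, whose expected number of color changes is at most 7/4+ε times the optimum.

**Theorem 2.** Assume the Unique Games Conjecture. For every ε > 0 it is NP-hard to approximate the minimum number of color changes within 3/2−ε.

So under the conjecture, and unless NP has randomized quasi-polynomial algorithms, the best ratio achievable in quasi-polynomial time lies between 3/2 and 7/4. We do not close this gap, and we do not achieve polynomial running time. Theorem 2 uses sizes with polynomially many bits and says nothing about unit sizes. A proof of the conjecture has been announced [9]; we keep it as a hypothesis.

Both theorems come from one phenomenon. When the station leaves a color, a few small packages of that color may still be on their way. Whether they fit in the buffer can be decided much later, by constraints at a far smaller scale of sizes. If they do not fit, one extra visit to the color removes them.

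The algorithm handles all other interactions with a loss of 1+ε, and coordinates these distant ones by linear programming. The hardness proof uses them to encode the arcs of a directed graph.

### 1.2 Previous Work

The problem was introduced by Räcke, Sohler and Westermann [3]. Kohrt and Pruhs [2] gave the first constant approximation for the maximization variant, which [1] improved. The minimization problem is NP-hard [4, 5]. For unit sizes, Avigdor-Elgrabli and Rabani [6] gave a constant approximation, and Im and Moseley [7] reduced the constant to 66. These algorithms are pseudo-polynomial when sizes are written in binary. We know of no published hardness of approximation for the problem.

We borrow several ideas. Approximate load profiles and the deliberate creation of slack come from work on unsplittable flow [10, 11], and randomly shifted grids from Arora [12]. Sampling from a linear program along a balanced tree decomposition follows Gupta, Talwar and Witmer [13].

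Theorem 2 starts from the hardness of Maximum Acyclic Subgraph [8]. Acyclic graphs with arcs at many scales appear in [8, 14], and hardness of labeling them with few labels in [15]. The entropy argument in Lemma 10 is of the kind used in [16].

## 2 Preliminaries

This section gives the model and adds slack to an optimal solution. Section 3 defines certificates and a schema that turns a cheap certificate into a cheap solution. Section 4 shows that a cheap certificate exists, which proves Theorem 1. Section 5 proves Theorem 2 and can be read separately.

### 2.1 The Model

**Problem 1 (Minimum Color Changes).** We are given a capacity k and a sequence of packages, each with a color and a positive integer size. An arriving package is either output or stored. Stored packages may be output at any time, and their total size may never exceed k. All packages must be output, with as few color changes as possible.

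As in [1], a package may be too large to store. A *block* is a maximal run of one color in the output. Let N be the minimum number of blocks, so the optimum is N−1.

We may assume that n is a power of two and is large in terms of ε. The ith package arrives at time i, and all times are multiples of 1/(4n) in [0,n+1]. Let P_c(t) be the total size of the packages of color c that arrive by time t.

A *slot* is an interval (s,t], which we identify with t. A *schedule* is a partition of time into slots, together with a set of *services* (c,t). A slot in which a package arrives has at most one service. The service (c,t) serves all unserved packages of color c that have arrived by time t.

A package that has arrived and is unserved is *pending*. The *load* of a slot is the total size pending at its end. A schedule is feasible if all loads are at most k and every package is served.

A feasible schedule gives a solution with at most one block per service: at the start of a slot, output the stored packages of the served colors, and then store only arrivals of other colors. Conversely, an optimal solution gives a feasible schedule S_0 with N slots, one for each block.

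### 2.2 Observations About the Optimal Solution

Fix a small ε > 0. Let A be the least power of two that is at least 64(ν+2)/ε, where the constant ν is so large that log₂((2A+2)/ε)+1 ≤ εν. Put

B = 2^ν, L = ⌈160 ln n/ε⌉, H = ⌈17 log₂ n/ε⌉.

If N < L, exhaustive search takes time n^{O(L)}. We therefore assume N ≥ L.

A *window* consists of at most L consecutive colored slots, preceded and followed by a *spare* slot in which nothing arrives. A color *visits* the window if it is the color of one of its slots. Group the slots of S_0 into at most 2N/L windows, inserting the spare slots. A *double flush* of c serves c in both spare slots at the boundary between two windows.

We will give each window W a price y(W) > 0. The price y(R) of a set R of windows is the sum of their prices. For a service f of color c we use the following notation:

- s(f) is the total size that f serves.
- Δ(f) is the price of the windows strictly between f and the previous service of c. It is 0 if there is no previous service.
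- y[f,W] is the price of the windows from that of f to W, inclusive, in either direction.

The *heights* of f are s(f) and, if Δ(f) > 0, the numbers 2^i/Δ(f) for 0 ≤ i ≤ ν. Let ψ equal 1 on [0,1], equal 0 on [2,∞), and be linear in between. Define

err_c(W) = min{ 2/y(W), Σ_f Σ_h h·ψ(h·y[f,W]) },

where f ranges over the services of c and h over the heights of f. This quantity will cover the rounding errors of Section 4.

**Lemma 1.** There are prices in [1/k, 4n+2], and a schedule S obtained from S_0 by at most 2εN double flushes, with two properties.

1. (Area bound.) Let R be a run of consecutive windows. If packages of one color, of total size h, arrive before R and are not served before the last slot of R, then h·y(R) ≤ A.
2. Every slot t of a window W satisfies load(t) + Σ_c err_c(W) + 1/y(W) ≤ k + 1/2.

*Proof.* A *strategy* of color c is a set E of double flushes. Let x_c^E(W) be the size of c pending in the first slot of W, or 0 if c visits W. Given y, call E *optimal* if it minimizes

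A|E| + Σ_W y(W) x_c^E(W).

An optimal strategy satisfies the area bound, since otherwise a double flush just before R would improve it.

Let each color choose a strategy at random, independently. Put sav(W) = Σ_c (x_c^∅(W) − x_c^E(W)) and err(W) = Σ_c err_c(W). Every load in W drops by at least sav(W). Define

D(W) = 4·𝔼 err(W) + 20A ln n / y(W) − 𝔼 sav(W).

This is continuous in the prices and the distributions.

Map each distribution to the set of distributions on optimal strategies. Map y(W) to the point of [1/k, 4n+2] nearest to y(W)+D(W). By Kakutani's theorem [17] there is a fixed point. Since sav(W) ≤ k, we have D(W) > 0 whenever y(W) = 1/k. So at the fixed point D(W) ≥ 0 for all W, with equality unless y(W) = 4n+2.

Let F be the expected number of double flushes. Comparing each strategy with the empty one gives AF ≤ Σ_W y(W)·𝔼 sav(W). Each height contributes at most 4 to Σ_W y(W) err(W). Hence

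AF ≤ 16(ν+2)(N+2F) + 20A ln n·2N/L,

which gives F ≤ εN.

If y(W) = 4n+2, property 2 holds because err(W) ≤ 2n/y(W). Otherwise D(W) = 0. By the area bound, each term of sav(W) is a nonnegative constant plus a variable in [0, A/y(W)]. Each term of err(W) lies in [0, 2/y(W)]. By Chernoff bounds, except with probability 2n^{−3},

sav(W) ≥ ½·𝔼 sav(W) − 3A ln n/y(W) and err(W) ≤ 2·𝔼 err(W) + 6 ln n/y(W).

Together with D(W) = 0, these give sav(W) ≥ err(W) + 1/y(W). A union bound and Markov's inequality finish the proof. ⊓⊔

The prices and S are used only in the analysis.

## 3 Certificate Schema

### 3.1 Certificates

A certificate is a rooted tree of time intervals, of depth at most n², together with the data and plans described below. The root is the whole time axis. The children of a node partition it and number at most 2B. The leaves are windows, and no two inner children of a node are adjacent.

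The *left neighbor* of a node is the leaf that ends where the node starts, and the *right neighbor* is defined symmetrically. The *level* of a node is its depth. An inner node whose level is a multiple of H is a *gate*. A node J of level λ has a *unit* u_J = u_0·B^λ, where u_0 is a power of two with exponent O(n) in absolute value.

Each node J carries a description of its left neighbor and the following data.

1. **Marks.** These are at most log³ n disjoint windows inside J. Every mark of an inner node is a mark of one of its children, and the only mark of a leaf is the leaf itself. The *cells* of J are the colored slots of its marks and the maximal intervals not covered by marks.
2. **Owned colors.** The set Own(J) is given by a Boolean formula of size at most log³ n. Its atoms have the form "c = c′" or "P_c(t)−P_c(s) > 2^i", with |i| = O(n). The root owns every color, leaves own none, and a child owns a subset of what its parent owns.
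3. **References.** For c ∈ Own(J), the reference r_{J,c} is a time no later than start(J). It is the same for all owned colors, with at most L exceptions. For c ∉ Own(J) it equals start(J), except for at most L colors, for which it is an arbitrary function from cells to times.
4. **Profile.** A function φ_J maps cells to multiples of u_J of absolute value at most n⁸u_J. It is zero at the root.
5. **Floors**, if J is a gate. Let τ_c(J) be the least time τ with P_c(end(J))−P_c(τ) ≤ u_J. Each owned color has a floor γ_c(J) ≤ end(J), equal to τ_c(J) with at most L exceptions. At the root, both γ_c and τ_c are the last arrival time of c.

Fix a color c. The nodes that own c form a subtree. We distinguish three kinds of nodes:

- A *core* owns c, and none of its children does.
- A *free* node does not own c, but its parent does.
- An *entry* owns c, and either is a gate or has a sibling to its left that owns c.

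Traverse the subtree depth-first from left to right. Break the traversal on entering an entry and on leaving a gate. The free nodes passed between two consecutive breaks form a *territory*, which may be empty.

A territory that starts by entering an entry descends along leftmost owning children until it reaches a core or a new gate. That node is its *home*. A territory that starts by leaving a gate contains no core, and its home is that gate. In either case the territory is determined by its home, the H nearest ancestors of the home, and their children.

Every territory has a *plan*, which consists of a start value α and a set of services of c. The services use slots that belong to marks of the territory's free nodes and are spare or colored c. Let last(t) be the maximum of α and the service times up to t, and let β be its final value. Plans obey three rules.

**(P1)** If the territory starts by entering J, then either α = r_{J,c} or the plan *restarts*. To restart is to serve c in the first slot of the left neighbor of J, and to take that slot as α. If the territory contains a core, the plan has a service inside the core.

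**(P2)** If it starts by leaving K′, then γ_c(K′) ≤ α ≤ end(K′).

**(P3)** If it ends by leaving K, then β ≥ γ_c(K). Moreover:

- If it starts by entering J, and J has a left neighbor, then γ_c(K) is later than the start of that neighbor.
- If it starts by leaving K′, then γ_c(K′) ≤ γ_c(K). If also γ_c(K) ≤ end(K′), then either γ_c(K) = τ_c(K), or the plan has no service and α = γ_c(K).

The *cost* of a plan is its number of services, including a restart. The cost of a certificate is the sum over all plans.

A plan *charges* P_c(r_{J,c}) − P_c(last(t)) to each cell t of each of its free nodes J. If it ends by entering J, it also charges the *tail* max{0, P_c(r_{J,c}) − P_c(β)} to every cell of J. Charges are rounded up to multiples of u_J, and must be at most n⁸u_J in absolute value.

Finally, there are two tests. On every cell of a child J of a node I,

φ_J ≥ φ_I + Σ_{c∉Own(I)} [P_c(r_{J,c}) − P_c(r_{I,c})] + (total charge to the cell). (1)

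In every colored slot t of a leaf J,

φ_J + Σ_c [P_c(t) − P_c(r_{J,c})] + n·u_J < k+1. (2)

Sum (1) along the path from the root to a leaf. The result shows that the first two terms of (2) are at least

Σ_c [P_c(t) − last-term_c(t)] + (the tails charged to nodes containing t), (3)

where last-term_c(t) = P_c(last(t)) is computed from the plan of c whose territory contains t. The only difference between the two quantities comes from rounding and from slack in (1).

### 3.2 Executing a Certificate

A plan that starts by leaving a gate assumes that its color was served at time α or later. The certificate does not guarantee this, so we may have to pay for it.

To *execute* a certificate, go through the territories of each color c in order. Plans that start by entering are always used. Whenever we leave a gate K′, let z be the time of the last service of c so far. We may then perform a *cleanup*, which serves c in the last slot of K′, costs 1, and sets z = end(K′). After that we do one of the following:

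- *Use* the next plan and pay its cost. This requires z ≥ α.
- *Skip* it at no cost. This requires that it ends by leaving a gate K with z ≥ γ_c(K).

By (P3), we have z ≥ γ_c(K) whenever we leave a gate K.

**Lemma 2.** Every execution is a feasible schedule.

*Proof.* Consider a used plan and a slot t of its territory. We claim that every package of c pending at t either arrived after last(t), or is counted in the tail of an entry that contains t.

If the plan starts by leaving a gate, or restarts, then nothing that arrived by α is pending. Otherwise it enters some J with α = r_{J,c}. A pending package that arrived by α is then counted in the tail of J or, by induction, in an earlier tail.

A package counted in the tail of an entry is served inside that entry. This is because the entry contains a core, and the plan of a core is always used. The claim follows.

Now consider a skipped plan that ends by leaving K. By (P3), either skipping it is the same as using it, or the pending size of c is at most u_K throughout its territory.

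So the load of a colored slot in a leaf J is at most (3) plus n·u_J. By (2) and integrality it is at most k. A spare slot cannot increase the load. The floors of the root ensure that every package is served. ⊓⊔

### 3.3 Schema

We first make certificates local. Replace each inner node I by a path. Read upward, the path does three things:

1. It absorbs the subtrees of the children of I, one at a time.
2. It has one vertex for each plan with home I, in the order of the traversal.
3. It tests (1) and (2) for the children of I.

Label each edge with its place on the path, the data of I and its H nearest ancestors, and the data of their children. Add to the label the partial sums of the charges made to those children from below the edge.

We obtain a binary tree of polynomial size. There are 2^{polylog n} possible labels and plans. A labeled tree is a certificate exactly when each vertex is legal given its plan and the labels of its edges.

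Let K be a gate, other than the root, that owns c. The *wire* of (c,K) is the upward path from the plan that ends by leaving K to the plan that starts there. An edge e carries at most one wire of each color, and its label determines which one. For that wire we write γ_e = γ_c(K) and δ_e = end(K).

Wires joined by plans that both start and end by leaving a gate form a *chain*. Both γ and δ are nondecreasing along a chain.

**Lemma 3.** Let e lie below e′, let both carry wires of c, and suppose δ_e ≥ γ_{e′}. Then the two edges are on the same chain.

*Proof.* The chain of e′ begins with a plan that starts by entering some J. A wire below e′ that is not on this chain belongs to a gate that is left before J is entered. That gate ends no later than the start of the left neighbor of J. By (P3), this is earlier than γ_{e′}. ⊓⊔

Call a certificate *consistent* if on every wire the lower plan's β equals the upper plan's α. This common number is the *value* of the wire.

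A *piece* is a connected part of the binary tree. It is specified by the label of its top edge and the labels of its lower boundary edges, which we call *holes*. A *move* at a piece does one of two things:

- It declares the piece to be a single legal vertex, with its plan.
- It splits the piece at a new edge, naming the label of that edge and the holes below it.

A *position* is a sequence of splits, each followed by a choice of the upper or lower part. Balanced splits decompose every certificate within depth O(log n), and we allow only that depth. So there are 2^{polylog n} positions.

The linear program has a variable x(π,M) ≥ 0 for each position π and move M. These variables sum over M to 1 at the initial position. At any other position they sum to the variable of the split that created it.

For each color c, the program further divides x(π,M) among *valuations*. A valuation assigns a time v(e) ∈ [γ_e,δ_e] to each boundary edge or new edge e that carries a wire of c. We require the following.

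- If e lies below e′ and δ_e ≥ γ_{e′}, then v(e′) = v(e) or v(e′) > δ_e.
- At a single vertex, the values agree with the α and β of its plan, and a wire that passes through keeps its value.
- For each part of a split, the marginal on the boundary of that part is the same whether we compute it from the split or from the moves at that part.

The objective is the total cost of the plans, weighted by x. By Lemma 3, every consistent certificate gives a feasible solution of the same cost.

The schema is as follows.

1. Solve the linear program.
2. Starting at the initial position, choose a move with probability proportional to x. Treat the two parts of a split independently. This yields a certificate, which need not be consistent.
3. Return its cheapest execution, found for each color by dynamic programming over z.

### 3.4 Analysis of the Schema

Fix a color c and a position that is reached with positive probability. All probabilities below are conditioned on this position. Let C be the expected cost of the plans of c in the piece.

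Give each hole e that carries a wire an input z_e ∈ [γ_e,δ_e]. If the top edge carries a wire, write [γ,δ] for its interval and β for its random value. In that case also fix a nonincreasing *penalty* g: [γ,δ] → [0,1] with g(δ) = 0. If the top edge carries no wire, there is no penalty.

Let V be the expectation of the least possible sum of the cost of executing the piece and the penalty of the z that it outputs.

A hole e is a *feeder* if the top edge carries a wire and δ_e ≥ γ. By Lemma 3 there is at most one feeder. Define

X = V − (7/4)C − (5/4) Σ_e Pr[z_e < v(e)],

where the sum is over the holes that carry a wire and are not feeders.

**Lemma 4.**

1. If the top edge carries no wire, then X ≤ 0.
2. If it carries a wire and there is no feeder, then X ≤ (5/4)𝔼g(β) − 3/4.
3. Suppose there is a feeder, with input z, value α and right endpoint δ_0. Put a = Pr[β ≠ α].
   - If z ≥ γ, then X ≤ g(z) − 7a/4.
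   - If z < γ, then X ≤ Pr[z<α] − 3a/4 + 𝔼g(max(β,δ_0)).

*Proof.* We use induction from the deepest positions. The bounds are linear in the distribution, so we may condition on the move.

Suppose the move is a single vertex. In parts 1 and 2, use the plan, with a cleanup if needed. In part 2 the plan has a service, which gives the term −3/4. In part 3 with z ≥ γ, skip the plan, or let the wire pass through. In part 3 with z < γ, use the plan if it has a service. If it has none, then α = β ≥ γ > z, and we clean up and skip.

Now suppose the move splits the piece at an edge e. If e carries no wire, add the bounds for the two parts.

Otherwise let μ = v(e). The two parts are independent, so the bound for the upper part, as a function of its input at e, can serve as the penalty for the lower part. A cleanup ensures that this function never exceeds its value at δ_e by more than 1.

When the lower part has a feeder, let z, α and δ_0 refer to that feeder. Let E_1 be the event μ ≠ α, and let a_1 be its probability. If z < γ_e, then

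p := Pr[z<α] ≥ 1 − a_1.

Primes will denote an independent copy of the valuation.

**Case 1: e is not a feeder of the upper part.** The penalty for the lower part is g_1(w) = min{1, (5/4)Pr[w<μ′]}. It suffices to show that the lower part has X ≤ 0 if it has no feeder, and X ≤ 5p/4 if it has one.

Without a feeder, 𝔼g_1(μ) ≤ ∫₀¹ min{1, 5t/4} dt = 3/5, so X ≤ 0.

With a feeder and z ≥ γ_e, we get X ≤ (5/4)(p+a_1) − 7a_1/4 ≤ 5p/4.

With a feeder and z < γ_e, we have Pr[μ′ > max(μ,δ_0)] ≤ a_1 − a_1²/2. Hence

X ≤ p + a_1/2 − 5a_1²/8 ≤ p + (1−a_1)/4 ≤ 5p/4.

**Case 2: e is a feeder of the upper part.** Let E_2 be the event β ≠ μ, and let a_2 be its probability. Put d = g(δ_e) and m = 𝔼[1_{E_2} g(β)]. The upper part contributes G(w) − 7a_2/4, where

- G(w) = g(w) for w ≥ γ, and
- G(w) = min{1+d, Pr[w<μ′] + a_2 + (1−a_2)d + m} for w < γ.

For w < γ we have Pr[w<μ′] + a_2 ≥ 1. So G − d is a valid penalty. Outside E_2 we have G(μ) = g(β) ≥ d. There are three subcases.

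*(a) The lower part has no feeder.* Let U = Pr[E_2′ and μ′>μ], as a function of μ. On E_2,

G(μ) ≤ 1 + (1−a_2)d + m + min{a_2 d, U}.

Given E_2, the variable U is stochastically at most uniform on [0,a_2]. Writing x = a_2 d, we obtain

𝔼G(μ) ≤ 𝔼g(β) + a_2 + x − x²/2.

Therefore

X ≤ (5/4)𝔼g(β) − 3/4 + [(5/4)(x − x²/2) − a_2/2 − d/4].

The bracket is at most 0, because a_2/2 + d/4 ≥ √(x/2) ≥ (5/4)(x − x²/2) for x ∈ [0,1].

*(b) The lower feeder is also a feeder of the whole piece,* that is, δ_0 ≥ γ. Here a ≤ a_1 + a_2, and we check part 3.

- If z ≥ γ, the two bounds add up.
- If γ_e ≤ z < γ, use Pr[z<μ] ≤ p + a_1 and δ_0 ≤ δ_e.
- If z < γ_e, use G(max(μ,δ_0)) = g(max(μ,δ_0)) ≤ g(max(β,δ_0)) + 1_{E_2}.

*(c) The lower part has a feeder, and δ_0 < γ.* Now E_1 or E_2 always occurs, so q := Pr[E_1∩E_2] = a_1 + a_2 − 1. The whole piece has no feeder. We must show that the total contribution Y of the two parts is at most 5p/4 + (5/4)𝔼g(β) − 3/4.

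If z ≥ γ_e, then Y ≤ p + 𝔼g(β) − (3/4)(a_1+a_2), which suffices.

If z < γ_e, then on E_2,

G(max(μ,δ_0)) ≤ 1 + Pr[E_1′, E_2′ and μ′>μ] + (1−a_2)d + m.

It follows that

Y ≤ p − 3a_1/4 − 7a_2/4 + 𝔼g(β) + a_2 + a_2 q − q²/2 + a_2(1−a_2)d.

Since p ≥ 1−a_1 and 𝔼g(β) ≥ (1−a_2)d, this exceeds the target by at most

−a_2/4 + q(a_2 − 1/2) − q²/2 + (1−a_2)(a_2 − 1/4)d.

For a_2 ≤ 1/4 no term is positive. For larger a_2 the expression is at most (a_2−1/2)²/2 − (a_2−1/2)² ≤ 0. ⊓⊔

Apply part 1 at the initial position, for every color.

**Corollary 1.** In time 2^{polylog n}, the schema returns a feasible schedule whose expected cost is at most 7/4 times that of any consistent certificate.

## 4 Applying the Schema

It remains to build a consistent certificate of cost (1+O(ε))N. Take S and y from Lemma 1.

### 4.1 The Tree

Lay out the windows on a line as half-open intervals, with their prices as lengths. Let ℓ_0 = n⁴·2^ω, where ω is uniform in {0,…,νH−1}, and put ℓ_λ = ℓ_0/B^λ. Take nested grids with spacings ℓ_λ and a common uniformly random shift.

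The *level* of a window is the least λ whose grid meets it. With probability at least 1−1/n, every window W of level λ satisfies

y(W) ≥ ℓ_λ/n². (4)

A *gap* is a pair (f,f′) of consecutive services of one color in S. Write Δ = Δ(f′). The gap is *unlucky* if any of the following holds:

- f or f′ belongs to a double flush.
- Δ > 0, and some window strictly between f and f′ has a level λ with (2A+2)ℓ_λ ≥ Δ.
- Δ is within a factor n⁸ of ℓ_λ, for some multiple λ of H.

The second event requires that some spacing lie in [Δ/(2A+2), Δ/ε], or that a grid of larger spacing meet an interval of length Δ. Each has probability at most ε. The third event also has probability at most ε. So we can fix grids that satisfy (4) and have O(εN) unlucky gaps.

The inner nodes of level λ are the maximal runs of windows of level greater than λ. A window of level λ is a leaf of level λ. For a node J of level λ put

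ℓ_J = ℓ_λ, u_J = 1/(n⁴ℓ_J), Θ_J = An²/ℓ_J.

An inner node has price at most ℓ_J, and a leaf has price at most Bℓ_J. By (4), the neighbors of an inner node have price at least ℓ_J/n². The area bound therefore gives the following.

(★) Packages of one color that arrive before a neighbor of an inner node J, and are not served before the last slot of that neighbor, have total size at most Θ_J.

The *own marks* of an inner node J of level λ are of two kinds. The first kind consists of its first and last windows. The second consists of its windows of any level λ′ ≤ λ+H that lie within distance (3AB+1)ℓ_{λ′} of an end of J. There are O(H) own marks.

The node also inherits all marks of its ancestors that lie inside it. Only the H nearest ancestors contribute new ones, so there are O(H²) marks in all.

Let J⁺ be J together with its left neighbor. Call c *heavy* in J if one of the following holds:

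1. The packages of c that arrive in J⁺ have total size more than Θ_J.
2. For some own mark, the packages of c that arrive in J before the mark have total size more than θ. Here θ is the power of two in [A/Y, 2A/Y), and Y is the price of the part of J from the mark onward.

An inner node J other than the root owns c if its parent owns c, c is heavy in J, and S serves c in J.

**Lemma 5.** The set Own(J) is described by a formula of size O(H(H+L)).

*Proof.* Suppose that c is heavy in J but is not served there. Condition 2 would contradict the area bound, so condition 1 holds. There is no double flush of c at either end of J. By (★), c must visit a neighbor of J. So "heavy and served" differs from "heavy" on at most 2L colors.

A heavy color has size more than A/ℓ_J in J⁺. It is therefore heavy in every ancestor at least H levels up. So it suffices to test J and its H nearest ancestors. ⊓⊔

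### 4.2 Moving Services to Marks

Let J be an inner node that is free for c. A *stretch* is a maximal run of windows of J that contains no own mark.

**Lemma 6.** Suppose that S serves c in J. Then the packages of c that are pending at the start of J or arrive in J have total size at most 2Θ_J. For a stretch Q, those that are pending at the start of Q or arrive in Q have total size at most 1/y(Q).

*Proof.* The color is not heavy in J, so the first statement follows from (★).

Let d be the distance from Q to the nearer end of J. Among the packages counted in the second statement, those that arrived before J have size at most A/d by the area bound. Those that arrived in J have size at most 2A/d, because condition 2 fails.

Let λ be the level of J. Take the largest λ′ ∈ (λ, λ+H] with d ≤ 3ABℓ_{λ′}; the value λ+1 qualifies. Then y(Q) ≤ ℓ_{λ′}, since otherwise Q would contain an own mark.

If λ′ < λ+H, then d > 3Aℓ_{λ′}, and we are done. If λ′ = λ+H, use 2Θ_J·ℓ_{λ+H} ≤ 1. ⊓⊔

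For each such c and Q in which c is served, replace the services of c in Q by one service in the first slot of the next own mark.

In a window W of Q, the packages delayed by this change have size at most 1/y(W). Each of them was served by some f in Q with s(f)·y[f,W] ≤ 1. No package is delayed past the end of its free node.

### 4.3 Repairing Unlucky Gaps

Let J be an entry for c. Its *context* is the shortest run of windows just before J whose price is at least 2Aℓ_J. If J is a gate, use n⁶ℓ_J instead. If no such run exists, the context consists of all windows before J.

The default reference of J is the first slot of its context, or 0 if the context is empty.

We say that a gap (f,f′) *enters* J if f′ is the first service of c in J. It *leaves* a gate K that owns c if f is the last service of c in K. The entries that one gap enters are nested, and all but the largest are gates.

For each unlucky gap of color c, make two repairs.

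**(R1)** Among the gates that it leaves and whose right neighbor c does not visit, take the largest, if any. Serve c in its last slot.

**(R2)** Among the entries that it enters and whose left neighbor c does not visit, take the largest one and also the largest gate, if any. For each, serve c in the first slot of its left neighbor, and let the plan that starts there restart.

Call the resulting schedule S′. All its services lie in marks of free nodes. The repairs for a gap lie between its two services, or in the window of the first one.

The plans are now defined as follows:

- Each plan consists of the services of S′ in its territory.
- After leaving a gate, α is the time of the last service of c so far in S′.
- If c visits the left neighbor of an entry J, then r_{J,c} is the time of the last service of c before J in S′. Other owned colors use the default reference.
- The floor γ_c(K) is the minimum of τ_c(K) and the time of the last service of c by end(K) in S′.

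Every core still contains a service, so the plans are consistent. Their total cost is (1+O(ε))N.

**Lemma 7.** We have γ_c(K) = τ_c(K) unless c visits the right neighbor of K.

*Proof.* We must show that the size of c pending at end(K) is at most u_K. If c has no later service in S, nothing is pending. Otherwise consider the gap that leaves K.

Suppose the gap is lucky. Then the right neighbor of K lies strictly inside the gap. So Δ ≥ ℓ_K/n², and hence Δ > n⁸ℓ_K. The area bound limits the pending size to A/(Δ−ℓ_K) ≤ u_K.

Suppose the gap is unlucky, and let K* be the gate chosen in (R1). If K = K*, nothing is pending. The same holds if the gap starts with a double flush at the end of K*. Otherwise (★) limits the pending size to Θ_{K*}. This is at most u_K, since ℓ_{K*} ≥ n^{17}ℓ_K. ⊓⊔

Rules (P1) and (P2) now hold by construction.

For (P3), an entry J other than the root has size more than A/ℓ_J in J⁺. This exceeds the unit of any gate that contains J, which gives the first condition. The second condition holds because τ_c and the last service time are both nondecreasing along a chain. Also, if γ_c(K) ≤ end(K′) and γ_c(K) < τ_c(K), then γ_c(K) is the time of the last service, so the plan has no service and α = γ_c(K).

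**Lemma 8.** At every slot, last(t) is no earlier than the last service of c in S′. The tail charged to an entry J is:

- at most u_J, if J is a gate;
- zero, if J is not a gate and is entered by an unlucky gap;
- at most 1/(2ℓ_J) otherwise.

*Proof.* Let σ be the time of the last service of c before the entry J in S′, or 0 if there is none. Let α be the start value of the plan that starts at J. We first show that α ≥ σ, with one harmless exception. This is clear if c visits the left neighbor of J or has no earlier service. So assume neither, and let (f,f′) be the gap that enters J.

*Suppose the gap is lucky.* The left neighbor of J lies strictly inside the gap. Let λ be the least level of a window strictly inside the gap. Then ℓ_λ ≥ ℓ_J and Δ > (2A+2)ℓ_λ.

If the window of f has level at most λ, it is a child of an ancestor of J, so f was not moved. Otherwise it lies in a node of level λ whose parent contains J, and f was moved only within that node.

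In both cases, the windows strictly between σ and J have price at least Δ − 2ℓ_λ ≥ max{2Aℓ_J, Δ/2}. If J is a gate, then Δ > n⁸ℓ_J as in Lemma 7. So the context of J starts after σ.

*Suppose the gap is unlucky.* Either J restarts, or J lies strictly inside a gate K that restarts. In the second case, the context of J lies within K⁺, by (4). Put K = J in the first case.

In both cases α is no earlier than the first slot of the left neighbor of K. A later service before J can only be part of a double flush at the start of K. This is the exception. When it occurs, c is served in the first slot of J, and α is the first slot of the left neighbor of J. The first statement of the lemma follows.

Now consider the tail charged to J, and let β belong to the preceding plan. If β < σ, that plan is exceptional and its territory is empty. Then β is the first slot of the left neighbor of J, and the tail is zero.

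Otherwise β ≥ σ. The tail is then zero if J restarts or c visits its left neighbor. In the remaining cases, the tail counts packages that arrive before the context and are still pending in S at the start of J. The area bound limits their size to A/(2Aℓ_J), or to A/(n⁶ℓ_J) ≤ u_J for a gate. ⊓⊔

### 4.4 Verifying the Tests

It remains to choose the references of colors that are not owned. Let c ∉ Own(J). Put r_{J,c}(t) = last(t) if J is an inner node and c visits its right neighbor, or if J is a leaf that c visits. In all other cases use start(J).

Working down from the root, let φ_J be the least multiple of u_J that satisfies (1).

**Lemma 9.** These choices form a certificate.

*Proof.* We first check the magnitudes. For c ∉ Own(J), we claim that on every cell

|P_c(r_{J,c}) − P_c(last(t))| ≤ 2Θ_J.

For the exceptional references the difference is zero. Otherwise, let J_0 ⊇ J be the free node of c.

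If J_0 is an inner node in which S serves c, the claim follows from Lemma 6. If not, S′ serves c in J_0 at most in the first slot of a leaf J_0, or in the last slot of J_0. The difference is then nonnegative and at most the size pending in the first slot of J. This is at most Θ_J, by (★) for an inner node and by the area bound and (4) for a leaf.

The profile φ_J is the sum of these differences, the tails charged to J and its ancestors, and the rounding errors. So profiles and charges are at most n⁸u_J in absolute value.

Now let t be a colored slot of a leaf W. By Lemma 8, the first sum in (3) is at most the load of t in S′. This is at most the load of t in S plus the size of the delayed packages.

Consider a nonzero tail of color c at a node J ⊇ W that is not a gate. The gap (f,f′) that enters J is lucky and lies within the parent of J. Hence ℓ_J ≤ Δ(f′) ≤ Bℓ_J, so f′ has a height h with 1/(2ℓ_J) < h ≤ 1/ℓ_J. This height covers the tail, and h·y[f′,W] ≤ 1.

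Different such nodes J correspond to different services f′. Their tails sum to at most 1/y(W), because the numbers ℓ_J ≥ y(W) grow geometrically. Together with Section 4.2, this shows that the delayed packages and these tails total at most err_c(W).

The tails at gates and all rounding errors add at most (2n+1)u_J for each node J ⊇ W. Their sum is at most 5n·u_W. Since 6n·u_W ≤ 1/(Bℓ_W) ≤ 1/y(W), property 2 of Lemma 1 gives (2). ⊓⊔

*Proof of Theorem 1.* By Lemma 9 and Corollary 1, the expected number of blocks is at most (7/4+O(ε))N. Since N ≥ L ≥ 1/ε, the same bound holds for color changes, with a different constant in the O(ε) term. Rescale ε. ⊓⊔

## 5 Hardness of Approximation

For a directed graph, let val be the largest fraction of arcs that go forward in some ordering of the vertices. We use the following result.

**Theorem 3 ([8]).** Assume the Unique Games Conjecture. For every η > 0 it is NP-hard to distinguish directed graphs with val ≥ 1−η (yes-instances) from those with val ≤ 1/2+η (no-instances).

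With an arbitrarily small change in η, we may replace weights by parallel arcs and assume there are no loops. We may also assume that η ≤ 1/2 and that the number m of vertices is at least 1/η.

### 5.1 A Layered Graph

Put d = ⌈ln(2m)/η²⌉ and Q = ⌈1/η⌉. The *nodes* are the triples (t,v,a), where t ∈ [2^d] is a layer, v is a vertex, and a ∈ [Q]. The Q nodes with the same (t,v) form a *group*.

For each i ∈ [d], split the layers into consecutive intervals of length 2^i. In each interval, take every t in the left half and every t′ in the right half. For every arc (u,v) and all a, a′, add 2^{d−i} arcs from (t,u,a) to (t′,v,a′).

Each scale i gets the same number of arcs. The total number Z of arcs is polynomial for fixed η. A labeling of the nodes by integers *satisfies* an arc if its tail has a smaller label than its head.

**Lemma 10.** In a yes-instance, some labeling into [m] that is constant on groups satisfies at least (1−η)Z arcs. In a no-instance, every labeling into [2m] satisfies at most (1/2+3η)Z arcs.

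*Proof.* For the first statement, label (t,v,a) by the rank of v in a good ordering.

For the second, let μ_{I,v} be the distribution of the label of (t,v,a), for uniform t in the interval I and uniform a. The two halves of I give distributions at the same total variation distance δ_{I,v} from μ_{I,v}.

Drawing a label for each vertex v from μ_{I,v}, independently, satisfies at most a fraction val of the original arcs. So the fraction of the arcs of I that are satisfied is at most val plus the average of δ_{I,u}+δ_{I,v} over the arcs (u,v).

By Pinsker's inequality, 2δ_{I,v}² is at most the entropy of μ_{I,v} minus the average entropy of its two halves. These differences telescope over the scales. For each v, the average of δ_{I,v} over scales and intervals is therefore at most √(ln(2m)/(2d)) ≤ η. ⊓⊔

Let T be the set of nodes whose indegree exceeds their outdegree, and let Γ be their total excess. Label the nodes outside T at random from [m], and those in T at random from {m+1,…,2m}. In expectation this satisfies at least Z/2 + Γ/2 − Z/(2m) arcs.

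So Γ ≤ 7ηZ in a no-instance. If Γ is larger, the reduction answers yes directly. From now on, assume Γ ≤ 7ηZ.

For a < Q, assign to the arcs entering (t,v,a) distinct *successors* among the arcs leaving (t,v,a+1), as far as possible. Nodes in one group have equal degrees, so at most Z/Q + Γ ≤ 8ηZ arcs have no successor. Give each maximal sequence of successors its own color.

### 5.2 The Input Sequence

Number the groups 1,…,R in order of layers. List the arcs as 1,…,Z in order of their tails, first by group and then by a. Let c_z be the color of arc z, and let c_{Z+1} be a new color.

All arcs leaving the head of an arc come after that arc and before its successor. In particular, two arcs of the same color are at least three places apart.

Put D = 4Z, k = D^{Rm}, and s(i,j) = D^{(R−i)m+j} for i ∈ [R] and j ∈ [m]. An arc z from group i to group i′ contributes the *round*

p_m q_{m+1} p_{m−1} q_m … p_1 q_2 p_0 q_1.

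- The packages q_j have color c_z. The size of q_{m+1} is k+1, and the size of q_j is s(i′,j) for j ≤ m.
- The packages p_j have color c_{z+1}. Their sizes are chosen so that p_m,…,p_j total k−s(i,j)+1 for j ≥ 1, and k+1 for j = 0.

The input is the concatenation of the rounds. The station must be at color c_z when q_{m+1} arrives. The longer it stays there, the less of c_z it leaves behind, and the less room remains in the buffer.

**Claim.** A yes-instance has a solution with at most (1+18η)Z+1 blocks.

*Proof.* Take the labeling of Lemma 10. Consider round z, whose tail lies in group i and has label j. Stay at c_z until q_{j+1} has passed, and then switch to c_{z+1}. Store the *remainder* q_j,…,q_1.

If arc z is satisfied and has a successor, keep its remainder until the block of the successor begins. Otherwise output the remainder at the end of the round and return to c_{z+1}. The second case costs two blocks and occurs at most 9ηZ times.

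Before the switch, the packages p_m,…,p_j leave room s(i,j)−1. Every stored remainder belongs to a satisfied arc whose head is in group i or later. Each therefore has size at most 2s(i,j)/D, and together they have size at most s(i,j)/2. After the switch, only remainders are stored. So the solution is feasible. ⊓⊔

**Claim.** Every solution of a no-instance has at least (3/2−3η)Z blocks.

*Proof.* The package q_{m+1} of round z cannot be stored. Let B_z be the block that contains it. The blocks B_1,…,B_Z are distinct and appear in this order. Call all other blocks *extra*.

Call round z *regular* if its p_m is not output before its q_{m+1}. For a regular round, let j_z be the least j such that q_{j+1} belongs to B_z.

When that package is output, p_m,…,p_{j_z} are all in the buffer. Hence j_z ≥ 1. At that moment, every other stored package has size less than s(i,j_z), where i is the group of the tail of z.

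Label each node by the least j_z over the regular arcs that leave it, or by m+1 if there are none. By Lemma 10, at least (1/2−3η)Z arcs are unsatisfied. We assign a distinct extra block to each unsatisfied arc z.

If z is not regular, take the block that outputs its p_m. This block has color c_{z+1}, so it lies strictly between B_{z−1} and B_z (before B_1, if z = 1).

If z is regular, then some regular arc z′ that leaves the head of z has j_{z′} ≤ j_z. Let i′ be the group of that head. The package q_{j_z} of round z is output after B_z, and its size is at least s(i′,j_{z′}). So it cannot be in the buffer at the moment identified above for round z′. Take the block that outputs it. This block lies strictly between B_z and B_{z′}. It is extra, because a successor of z comes after z′.

Two blocks chosen by the same rule are distinct, since they differ in color or lie in disjoint parts of the output. Suppose a block chosen for z by the second rule were also chosen for z″ by the first. Then z < z″ ≤ z′, and z″+1 is the successor of z. This forces z″ = z′, which is impossible because z′ is regular. ⊓⊔

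*Proof of Theorem 2.* The input sequence has polynomial length, and its sizes have O(Rm log Z) bits. The two claims give a gap in the number of color changes that tends to 3/2 as η → 0. Theorem 3 completes the proof. ⊓⊔
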